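# Convergence of Multi-Timescale `EVaR` Optimization via Elementary Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-seeking reinforcement learning with the Entropic Value at Risk (`EVaR`) nests an estimation loop inside a policy search. Ganguly et al. (2025) analyze such an algorithm using limiting differential equations and a sharp two-timescale rate. In this paper, we give a shorter, self-contained proof that uses neither. Convergence to the critical set follows from a crude mean-square bound, a linearization, and a level-crossing argument. Comparing two runs of the algorithm then excludes strict saddle points. The original theorem is false as printed, so we prove both of its conclusions with three repairs to the hypotheses. Counterexamples show that none of the repairs can simply be omitted.

## 1 Introduction

An agent in a Markov decision process (MDP) is usually trained to maximize its mean return. When rare, highly rewarding episodes matter most, the mean is replaced by a functional of the upper tail. Evaluating a policy is then an optimization problem in its own right, and its errors feed into the policy search. A convergence proof has to control both levels.

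**Risk Measures:** For a bounded return $R$ and a level $\alpha\in(0,1)$, the right-tail `EVaR` (Ahmadi-Javid, 2012) is

$$\texttt{EVaR}_\alpha[R]=\inf_{x>0}G(x),\qquad G(x)=x\log\frac{M(x)}{\alpha},\qquad M(x)=\mathbb E[e^{R/x}].$$

**Problem Statement:** Consider a finite MDP with a finite horizon and policies $\pi_\theta$, $\theta\in\mathbb R^p$. Let $J(\theta)$ be the `EVaR` of the return under $\pi_\theta$, and let $\mathcal E=\{\nabla J=0\}$. The main result of Ganguly et al. (2025, Theorem 4) makes two assertions about the iterates of their algorithm, on the event that these stay bounded. First, the iterates approach $\mathcal E$. Second, if $\mathcal E$ is discrete, their limit satisfies $\nabla^2J\preceq0$. We seek a short proof of both, including all the estimates for the inner loop.

**Related Literature:** The outer loop is the simultaneous perturbation method of Spall (1992). The closest work is the proof of Ganguly et al. (2025), which combines three finite-time bounds, a third-order expansion, and the ODE method. Jonnalagadda et al. (2026) treat a similar outer loop, assuming a mean-square evaluation error of order $1/N$, which is smaller than the error here. Sharp rates for nonlinear two-timescale recursions take considerable work (Han et al., 2024). The ODE method yields only chain-recurrent limit points, and these need not be critical without a condition of Sard type (Hurley, 1995; Tadić & Doucet, 2017). Excluding unstable limits requires a separate argument (Pemantle, 1990; Brandière & Duflo, 1996), which the original proof does not supply.

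Several of our tools are borrowed. The tracking errors are the usual two-timescale ones (Konda & Tsitsiklis, 2004; Doan, 2020), and the inductions follow Chung (1954). Lemma 1 combines the level-crossing idea of Nurminskii (1972) with an excursion estimate like that of Bertsekas & Tsitsiklis (2000). The matrix change of variables in Appendix A.2 appears in the Lyapunov–Perron analysis of Qiu et al. (2026). Their theorem needs differentiable sample maps and an initial point with a density, so it does not apply here.

**Our Contribution:** We show that the sharp rate for the inner minimizer is unnecessary. Since $G'$ vanishes at the minimizer, its error enters the value quadratically, and a crude bound suffices. We analyze the value the algorithm actually outputs, whereas the original proof substitutes the unobservable $G(x)$. We also need only one derivative of $J$ for the first assertion and two for the second. Section 3 lists the three repairs and shows that the printed statement fails without them.

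## 2 Proposed Method

We first describe the error of a single policy evaluation and then insert it into the policy update. Throughout, $C$ denotes a constant that may change between lines, and $\asymp$ denotes equality up to positive constant factors.

### 2.1 `EVaR` Estimation

Fix $\theta$. Let $\mathbb Q_x$ be the return law reweighted by $e^{R/x}/M(x)$, and put $W(x)=\mathbb E_{\mathbb Q_x}[R]/x$. Differentiation gives

$$G'(x)=\log\frac{M(x)}\alpha-W(x),\qquad G''(x)=\frac{\operatorname{Var}_{\mathbb Q_x}(R)}{x^3}.\tag{1}$$

Let $\Pi_I$ be the projection onto $I=[x_{\min},x_{\max}]\subset(0,\infty)$. From independent returns $R_1,\dots,R_N$, the inner loop computes

$$\begin{aligned}
\vartheta_k&=\vartheta_{k-1}+\delta_k\big(e^{R_k/x_k}-\vartheta_{k-1}\big),\\
\omega_k&=\omega_{k-1}+\delta_ke^{R_k/x_k}\big(R_k-x_k\omega_{k-1}\big),\\
x_{k+1}&=\Pi_I\Big[x_k-\xi_k\Big(\log\frac{\vartheta_k}\alpha-\omega_k\Big)\Big],
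\end{aligned}\tag{2}$$

and outputs $\widehat J=x_{N+1}\log(\vartheta_N/\alpha)$. The starting state $(\vartheta_0,\omega_0,x_1)$ may be any point of a fixed bounded subset of $[0,\infty)\times\mathbb R\times I$. This covers both restarts and bounded warm starts.

The pseudocode of Ganguly et al. differs from their analysis in two places, and we follow the analysis. The update of $\omega$ is their Eq. (8), and the inner step sizes are indexed by the inner counter.

**Assumption 1.** *For every $\theta$, the derivative $G'$ has a zero $x^*\in I$.*

**Assumption 2.** *There is $\bar\sigma>0$ with $\operatorname{Var}_{\mathbb Q_x}(R)\ge\bar\sigma$ for all $\theta$ and $x\in I$.*

**Assumption 3.** *$\delta_k=\delta_1k^{-r}$ and $\xi_k=\xi_1k^{-b}$, where $\frac12<r<b<1$, $0<\delta_1\le1$ and $\xi_1>0$.*

These are the conditions used in the original analysis, without its tuning of $\delta_1$ and $\xi_1$. By convexity, $J(\theta)=G(x^*)$.

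**Theorem 1.** *Under Assumptions 1–3, $\widehat J=J(\theta)+\eta+\rho$, where*

$$\mathbb E\eta=0,\qquad \mathbb E\eta^2\asymp N^{-r},\qquad \mathbb E\eta^4\le CN^{-2r},\qquad \mathbb E|\rho|\le CN^{-b/2}.$$

*The constants do not depend on $N$, $\theta$ or the starting state.*

*Proof.* (Sketch) One induction shows that all three variables have mean-square error $O(\delta_k)$. To first order, $\widehat J-J$ is a multiple of $\vartheta_N-M(x_N)$, whose recursion is linear. Appendix A.1 gives the complete proof. □

### 2.2 `EVaR` Optimization

At time $t$, the algorithm draws $\Delta_t$ uniformly from $\{\pm1\}^p$, independently of the past $\mathcal F_t$. It runs (2) at each of $\theta_t\pm c_t\Delta_t$, using $N_t$ fresh returns per run. With the outputs $\widehat J_t^\pm$, it sets

$$\theta_{t+1}=\theta_t+a_t\,\frac{\widehat J_t^+-\widehat J_t^-}{2c_t}\,\Delta_t.\tag{3}$$

**Assumption 4.** *The positive deterministic schedules satisfy*

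$$c_t\to0,\qquad\sum_ta_t=\infty,\qquad\sum_t\frac{a_t^2}{c_t^2}<\infty,\qquad\sum_t\frac{a_t}{c_tN_t^{b/2}}<\infty.$$

The last condition is the extra hypothesis of the original theorem, with the summation sign that appears in its proof.

**Lemma 1.** *Let $J\in C^1$, and suppose that $J(\mathcal E)$ has empty interior. Let $a_t>0$, $a_t\to0$ and $\sum a_t=\infty$. If a bounded sequence satisfies $y_{t+1}=y_t+a_t(\nabla J(y_t)+o(1))$, then $\nabla J(y_t)\to0$.*

*Proof.* Put $g_t=\|\nabla J(y_t)\|$. Since $\nabla J$ is uniformly continuous on bounded sets, the mean value theorem gives

$$J(y_{t+1})-J(y_t)=a_t\big(g_t^2+o(1)\big).\tag{4}$$

Let $\ell\notin J(\mathcal E)$. By compactness, $g_t$ is bounded away from zero whenever $J(y_t)$ is close enough to $\ell$. The increments (4) tend to zero, so $J(y_t)$ crosses $\ell$ downward only finitely often. Such levels are dense, and hence $J(y_t)$ converges.

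Fix $\epsilon>0$. For large $t$, the increment (4) is at least $a_t\epsilon^2/2$ whenever $g_t>\epsilon$. The first time $t'\ge t$ with $g_{t'}\le\epsilon$ is therefore finite, and

$$\|y_{t'}-y_t\|\le C\sum_{s=t}^{t'-1}a_s\le\frac{2C}{\epsilon^2}\big(J(y_{t'})-J(y_t)\big)\longrightarrow0.$$

Uniform continuity now gives $\limsup g_t\le\epsilon$. □

**Theorem 2.** *Let Assumptions 1–4 hold and let $J\in C^1$. Almost surely on the event $\{\sup_t\|\theta_t\|<\infty\}$, the following hold.*

1. *If $J(\mathcal E)$ has empty interior, then $\operatorname{dist}(\theta_t,\mathcal E)\to0$. If $\mathcal E$ is discrete, then $\theta_t$ converges to a point of $\mathcal E$.*
2. *If $\mathcal E$ is discrete, $J\in C^2$ and $a_tN_t^{\,b-r}\to\infty$, then the limit satisfies $\nabla^2J\preceq0$.*

*Proof.* (Sketch) By Theorem 1, the random errors in (3) form a convergent series. Adding its tail to $\theta_t$ reduces the first part to Lemma 1. For the second part, we continue one history twice with independent returns. Both copies can stay near a strict saddle only if a nondegenerate martingale nearly vanishes. Appendix A.2 gives the complete proof. □

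## 3 Counterexamples

Theorem 2 asks for more than the printed statement in three places.

* **Critical values.** We require $J(\mathcal E)$ to have empty interior. This is automatic if $\mathcal E$ is countable or, by Sard's theorem, if $J\in C^p$. It therefore holds for every policy that is smooth in $\theta$, by (1) and the implicit function theorem.
* **Inner-loop length.** For the second assertion only, we require $a_tN_t^{b-r}\to\infty$. This makes the estimator's noise dominate its bias.
* **Step sizes.** We use Spall's condition $\sum a_t^2/c_t^2<\infty$ where the original has $\sum a_t^2c_t^2<\infty$. The latter appears to be a misprint, since it does not imply the bound $\sum a_t^2<\infty$ used in the original proof.

**Theorem 3.** *For each case below there are a one-step MDP, a policy family and schedules such that Assumptions 1–3 hold, $J$ has bounded continuous derivatives up to order three, and the stated behavior has positive probability.*

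1. *Assumption 4 holds, and $\theta_t$ is bounded with a limit point outside $\mathcal E$.*
2. *Assumption 4 holds, $p=1$, $\mathcal E$ is discrete, and $\theta_t$ converges to a point where $J''>0$.*
3. *Assumption 4 holds with $\sum a_t^2c_t^2$ in place of $\sum a_t^2/c_t^2$, $a_t\to0$, $\mathcal E$ is discrete, and $\theta_t$ is bounded with a limit point outside $\mathcal E$.*

The constructions are in Appendix A.3. The proof of Theorem 2 does not use them.

## 4 Conclusion

Both convergence assertions for multi-timescale `EVaR` optimization follow from one elementary expansion of the estimator, once the hypotheses are repaired. One question remains. In the second counterexample $J$ is smooth, but the policy is only Hölder continuous. We do not know whether the condition $a_tN_t^{b-r}\to\infty$ can be removed when the policy itself is smooth.

## A Proofs

Besides Doob's maximal inequality and Lévy's zero–one law, the convergence proof uses two textbook facts. A square-integrable martingale converges almost surely on the event where its conditional variances are summable. Martingale differences $D_k$ satisfy Burkholder's inequality $\|\sum D_k\|_{L^4}^2\le C\sum\|D_k\|_{L^4}^2$.

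Auxiliary notation is local to each proof.

### A.1 Proof of Theorem 1

Returns are bounded, so $M$, $1/M$, $W$, $G$ and their first two derivatives are bounded on $I$, uniformly in $\theta$. By (1), there is $m\in(0,1]$ with $G''\ge m$ and $xM(x)\ge m$ on $I$.

Each $\vartheta_k$ is a convex combination of $\vartheta_{k-1}$ and $e^{R_k/x_k}$. For large $k$, $\omega_k$ is a convex combination of $\omega_{k-1}$ and $R_k/x_k$. Hence $\vartheta_k$, $1/\vartheta_k$ and $\omega_k$ are uniformly bounded for $k\ge1$.

*Crude bound.* Put

$$u_k=\big(\vartheta_k-M(x_k),\ \omega_k-W(x_k)\big),\qquad z_k=x_k-x^*.$$

By (1), $\log(\vartheta_k/\alpha)-\omega_k=G'(x_k)+O(\|u_k\|)$. For large $k$, the map $x\mapsto x-\xi_kG'(x)$ is $(1-m\xi_k)$-Lipschitz on $I$ and fixes $x^*$. Since $\Pi_I$ is nonexpansive,

$$|z_{k+1}|\le(1-m\xi_k)|z_k|+C\xi_k\|u_k\|,\qquad|x_{k+1}-x_k|\le C\xi_k\big(\|u_k\|+|z_k|\big).\tag{5}$$

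The first $k$ returns determine $x_{k+1}$. Given these returns, $u_{k+1}$ has variance $O(\delta_k^2)$ and mean

$$\operatorname{diag}\big(1-\delta_{k+1},\ 1-\delta_{k+1}x_{k+1}M(x_{k+1})\big)\,\big(u_k+O(|x_{k+1}-x_k|)\big).$$

The $L^2$ norms $U_k$ of $u_k$ and $Z_k$ of $z_k$ therefore satisfy, for large $k$ and a fixed $C_0$,

$$\begin{aligned}
U_{k+1}^2&\le(1-m\delta_{k+1})^2\big(U_k+C_0\xi_k(U_k+Z_k)\big)^2+C_0\delta_k^2,\\
Z_{k+1}&\le(1-m\xi_k)Z_k+C_0\xi_kU_k.
\end{aligned}$$

Put $K=2C_0/m$, take $A^2\ge C_0/m$, and suppose that

$$U_k\le A\sqrt{\delta_k},\qquad Z_k\le KA\sqrt{\delta_k}.\tag{6}$$

Since $\xi_k=o(\delta_k)$, there is $k_0$, independent of $A$, such that for $k\ge k_0$

$$U_{k+1}^2\le(1-m\delta_k/2)A^2\delta_k,\qquad Z_{k+1}\le(1-m\xi_k/2)KA\sqrt{\delta_k}.$$

Now $\delta_{k+1}/\delta_k\ge1-1/k$ and $1/k=o(\xi_k)$. After increasing $k_0$, we obtain (6) at $k+1$. Choosing $A$ large enough to cover $k\le k_0$ proves (6) for all $k$.

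*The linear part.* Put $\varepsilon_k=e^{R_k/x_k}-M(x_k)$. These are bounded martingale differences. Their conditional variances are bounded below, because

$$\bar\sigma\le\operatorname{Var}_{\mathbb Q_x}(R)\le C\operatorname{Var}(R)\le C'\operatorname{Var}(e^{R/x}).$$

Define $L_0=0$ and $L_k=(1-\delta_k)L_{k-1}+\delta_k\varepsilon_k$. Compare this with

$$\vartheta_k-M(x_k)=(1-\delta_k)\big(\vartheta_{k-1}-M(x_k)\big)+\delta_k\varepsilon_k.$$

By (5) and (6), $\mathbb E|x_k-x_{k-1}|\le C\xi_k\sqrt{\delta_k}\le C\delta_k\sqrt{\xi_k}$. With $B_k=\mathbb E|\vartheta_k-M(x_k)-L_k|$, we thus have

$$B_k\le(1-\delta_k)B_{k-1}+C\delta_k\sqrt{\xi_k},\qquad\mathbb EL_k^2=(1-\delta_k)^2\,\mathbb EL_{k-1}^2+\delta_k^2\,\mathbb E\varepsilon_k^2.$$

Both $\xi_{k-1}/\xi_k$ and $\delta_{k-1}/\delta_k$ equal $1+o(\delta_k)$, so induction gives $B_k\le C\sqrt{\xi_k}$ and $\mathbb EL_k^2\asymp\delta_k$. Moreover, $L_k$ is a linear combination of $\varepsilon_1,\dots,\varepsilon_k$ with deterministic coefficients whose squares sum to $O(\delta_k)$. Burkholder's inequality gives $\mathbb EL_k^4\le C\delta_k^2$.

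*The output.* Put $\kappa=x^*/M(x^*)\asymp1$. Since $G'(x^*)=0$,

$$\begin{aligned}
\widehat J&=G(x_N)+x_N\log\frac{\vartheta_N}{M(x_N)}+O(\xi_N)\\
&=J(\theta)+\kappa\big(\vartheta_N-M(x_N)\big)+O\big(\|u_N\|^2+z_N^2+\xi_N\big).
\end{aligned}$$

Take $\eta=\kappa L_N$. The remainder satisfies $\mathbb E|\rho|\le C(\sqrt{\xi_N}+\delta_N)\le CN^{-b/2}$, because $r>b/2$. □

### A.2 Proof of Theorem 2

Given the past and the direction, Theorem 1 applies to each inner loop. Write $\eta_t^\pm$ and $\rho_t^\pm$ for the resulting errors, and put

$$\sigma_t=\frac{a_t}{c_tN_t^{r/2}}.$$

By Assumption 4, $\sum(a_t^2+\sigma_t^2)<\infty$. Let $\mathbb I$ denote the identity matrix.

**Part I.** On a bounded path, the mean value theorem gives

$$\frac{J(\theta_t+c_t\Delta_t)-J(\theta_t-c_t\Delta_t)}{2c_t}=\Delta_t^\top\nabla J(\theta_t)+o(1).$$

Hence $\theta_{t+1}=\theta_t+a_t(\nabla J(\theta_t)+o(1))+\varphi_t$, where

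$$\varphi_t=a_t(\Delta_t\Delta_t^\top-\mathbb I)\nabla J(\theta_t)+\frac{a_t}{2c_t}(\eta_t^+-\eta_t^-)\Delta_t+\frac{a_t}{2c_t}(\rho_t^+-\rho_t^-)\Delta_t.$$

The first two terms are martingale differences, with conditional variances $O(a_t^2+\sigma_t^2)$ on bounded paths. The norms of the third terms have summable expectations. So $\sum\varphi_t$ converges almost surely on bounded paths.

The sequence $y_t=\theta_t+\sum_{s\ge t}\varphi_s$ satisfies $y_t-\theta_t\to0$ and the hypothesis of Lemma 1. Every limit point of $\theta_t$ therefore lies in $\mathcal E$.

If the closed set $\mathcal E$ is discrete, it has finitely many points in each ball, and $J(\mathcal E)$ is countable. Since $\theta_{t+1}-\theta_t\to0$, the iterates converge to a single point of $\mathcal E$. □

**Part II.** Since $\mathcal E$ is countable, it suffices to exclude one point at a time. Suppose that $\mathbb P(\theta_s\to\theta^*)>0$ and that $H=\nabla^2J(\theta^*)$ has a unit eigenvector $\mathbf e$ with eigenvalue $\lambda>0$. Fix $\mu\in(0,\lambda)$ that is not an eigenvalue of $H$.

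*Starting times.* Divide the large indices into consecutive blocks, each with $1\le\sum a_s\le2$. The block sums of $\sigma_s^2$ are positive and tend to zero. Infinitely many blocks therefore have a sum at least as large as that of every later block. Let $t$ be the first index of such a block and $V$ its sum. Limits below are taken along these $t$, and sums and suprema run over $s\ge t$. Put

$$w_s=\prod_{k=t}^{s-1}(1+\mu a_k)^{-1},\qquad v_s=\prod_{k=t}^{s-1}(1+\lambda a_k)^{-1}\le w_s.$$

These weights are bounded below on the first block and decay geometrically from block to block. The hypothesis on $N_s$ says that $a_s/(c_sN_s^{b/2})=o(\sigma_s\sqrt{a_s})$. With Cauchy–Schwarz on each block, we obtain

$$\sum w_{s+1}^2\sigma_s^2\asymp\sum v_{s+1}^2\sigma_s^2\asymp V,\qquad\sum w_{s+1}\frac{a_s}{c_sN_s^{b/2}}=o(\sqrt V).\tag{7}$$

*Two copies.* Apply Lévy's zero–one law to the countably many events $\{\sup_{s\ge n}\|\theta_s-\theta^*\|\le1/j\}$. This gives a sample path along which, for every $\epsilon>0$,

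$$\mathbb P\Big(\sup_{s\ge t}\|\theta_s-\theta^*\|>\epsilon\ \Big|\ \mathcal F_t\Big)\to0.$$

Freeze its history up to time $t$. Continue it twice, as $\theta_s$ and $\theta_s'$, with the same fresh directions and independent returns. With probability tending to one, both copies stay in any given neighborhood of $\theta^*$. We write $O_P$ and $o_P$ for bounds in probability in this experiment.

The difference $d_s=\theta_s-\theta_s'$ satisfies $d_t=0$ and

$$d_{s+1}=(\mathbb I+a_s\Delta_s\Delta_s^\top H_s)d_s+(\zeta_s+\beta_s)\Delta_s.$$

Here $H_s$ is the average of $\nabla^2J$ over the parallelogram with vertices $\theta_s\pm c_s\Delta_s$ and $\theta_s'\pm c_s\Delta_s$, so $\sup\|H_s-H\|=o_P(1)$. The term $\zeta_s$ collects the four errors $\eta$, and $\beta_s$ the four errors $\rho$, each multiplied by $\pm a_s/(2c_s)$. Given all the directions, the $\zeta_s$ are martingale differences, and

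$$\mathbb E\zeta_s^2\asymp\sigma_s^2,\qquad\mathbb E\zeta_s^4\le C\sigma_s^4,\qquad\mathbb E|\beta_s|\le\frac{Ca_s}{c_sN_s^{b/2}}.\tag{8}$$

The martingale tails $S_s=\sum_{k\ge s}a_k(\Delta_k\Delta_k^\top-\mathbb I)H$ depend only on the directions, and $\sup\|S_s\|=o_P(1)$. Multiplying out gives, uniformly in $s$,

$$(\mathbb I+S_{s+1})(\mathbb I+a_s\Delta_s\Delta_s^\top H_s)=(\mathbb I+a_sH)(\mathbb I+S_s)+a_s\,o_P(1).$$

Thus $y_s=(\mathbb I+S_s)d_s$ satisfies

$$y_{s+1}=(\mathbb I+a_sH)y_s+a_sf_s+n_s,\qquad n_s=(\zeta_s+\beta_s)(\mathbb I+S_{s+1})\Delta_s,\tag{9}$$

with $\|f_s\|\le o_P(1)\|y_s\|$ uniformly in $s$. We work on the event that $(y_s)$ is bounded, whose probability tends to one.

*Size of the difference.* Put $Y_s=w_sy_s$ and $K_s=\sum_{k=t}^{s-1}w_{k+1}n_k$. By (7), (8) and Doob's inequality given the directions, $\sup\|K_s\|=O_P(\sqrt V)$. By (9), the bounded sequence $Z_s=Y_s-K_s$ starts at zero and satisfies

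$$Z_{s+1}=Z_s+a_s'\big((H-\mu\mathbb I)Z_s+g_s\big),$$

where $a_s'=a_s/(1+\mu a_s)$ and $g_s=(H-\mu\mathbb I)K_s+w_sf_s$.

Let $z_s$ be the coordinate of $Z_s$ along a unit eigenvector of $H-\mu\mathbb I$, with eigenvalue $\nu\ne0$, and let $\bar g=\sup\|g_s\|$. Then $|z_s|\le\bar g/|\nu|$. For $\nu<0$ this follows by induction. For $\nu>0$ we have

$$|z_{s+1}|-\bar g/\nu\ge(1+\nu a_s')\big(|z_s|-\bar g/\nu\big),$$

so a violation would make $z_s$ unbounded. Consequently $\sup\|Y_s\|\le C\sup\|K_s\|+o_P(1)\sup\|Y_s\|$, which gives $\sup\|Y_s\|=O_P(\sqrt V)$.

*Contradiction.* Multiply (9) by $v_{s+1}\mathbf e^\top$ and sum. Since $y_t=0$ and $v_sy_s\to0$, the terms in $y$ telescope away, leaving

$$\sum v_{s+1}\mathbf e^\top n_s=-\sum v_{s+1}a_s\mathbf e^\top f_s.$$

The right side is $o_P(\sqrt V)$, because $\|f_s\|\le o_P(\sqrt V)/w_s$ and

$$(\lambda-\mu)\sum\frac{a_sv_{s+1}}{w_s}=\sum\Big(\frac{v_s}{w_s}-\frac{v_{s+1}}{w_{s+1}}\Big)\le1.$$

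On the left side, the terms containing $\beta_s$ or $S_{s+1}$ contribute $o_P(\sqrt V)$, by (7) and (8). Hence

$$X:=\sum v_{s+1}(\mathbf e^\top\Delta_s)\zeta_s=o_P(\sqrt V).$$

Since $\mathbb E(\mathbf e^\top\Delta_s)^2=1$, the same estimates give $\mathbb EX^2\asymp V$, and Burkholder's inequality gives $\mathbb EX^4\le CV^2$. So $X^2/V$ is uniformly integrable with mean bounded away from zero. It cannot tend to zero in probability. □

### A.3 Proof of Theorem 3

**A common MDP.** Take $\alpha=\frac12$ and three actions paying $R_*$, $R_*+1$ and $R_*+2$. Under the uniform policy, $G'$ increases from $\log\frac23$ to $\log2$. Choose $I$ with both $1$ and the zero of $G'$ in its interior. Assumptions 1 and 2 then hold near the uniform policy, with $I$ and $\bar\sigma$ independent of $R_*$.

Fix any $\delta_1,\xi_1$ allowed by Assumption 3, for instance values meeting the tuning of Ganguly et al. Start every inner loop at $(0,0,1)$. For large $R_*$, a loop with $N=1$ has $x_2=x_{\max}$ and outputs $x_{\max}(R_1+\log(2\delta_1))$.

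As functions of the action probabilities, `EVaR` and the mean of this output have gradients proportional to the vectors $e^{R/x^*}$ and $R$, modulo constants. Strict convexity of the exponential makes these linearly independent modulo constants. By the inverse function theorem, for any bounded $F,F_1:\mathbb R^p\to\mathbb R$ there are $\kappa>0$ and a policy family with

$$J=\text{const}+\kappa F,\qquad\mathbb E\widehat J\big|_{N=1}=\text{const}+\kappa F_1.$$

We absorb $\kappa$ into $a_t$, and take $F_1=0$ unless stated otherwise.

**Phases.** A *phase* is a stretch of iterations with constant $(a,c,N)$. Its duration $\tau$ is $a$ times its length. Put $D_cF(\theta)=\mathbb E[\Delta F(\theta+c\Delta)]/c$.

A phase with $N=1$ is Euler's scheme for $\dot\theta=D_cF_1(\theta)$, perturbed by a martingale of variance $O(\tau a/c^2)$. Call a phase with large $N$ *accurate*. By Theorem 1, it has the same description with $F$ in place of $F_1$, up to a further error of expected total size $O(\tau/(cN^{b/2}))$.

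Suppose the flow carries a compact set into an open set in time $\tau$, and the field is Lipschitz near these orbits. Choose $a$ small, and $N$ large in an accurate phase. By the inequalities of Doob and Gronwall, the iterates then follow the orbit to any prescribed accuracy and end in the open set, with probability as close to one as we wish. This holds uniformly in the starting point.

The two error bounds above are also the phase's contributions to the two series in Assumption 4. We can therefore concatenate infinitely many phases so that all succeed with positive probability and both series converge, provided that $\sum\tau/c<\infty$ over the phases with $N=1$. Accurate phases will have duration at least one, which ensures $\sum a_t=\infty$.

**Case 1.** We use the following form of the example of Whitney (1935). For some $n$ there are an arc $\Gamma\subset\mathbb R^n$ and $f\in C^4(\mathbb R^n)$ such that $f$ increases from $-1$ to $1$ along $\Gamma$, while its derivatives of orders one to four vanish on $\Gamma$. As in Hajłasz (2003), one embeds $([-1,1],|\cdot|^{1/5})$ by Assouad's bi-Lipschitz embedding theorem and extends the inverse map by Whitney's extension theorem.

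For $\phi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^n$, choose smooth functions $\chi_\phi$ with disjoint supports in $(1,2)$, each equal to one on an interval $[c_\phi-\epsilon,c_\phi+\epsilon]$. For $\theta=(y,s,z)\in\mathbb R^{n+2}$, put

$$F=sf(y)+\frac{s^2}2-\frac{s^4}4-\frac{z^2}2+\sum_{h\in\{2^{-j}:\,j\ge1\}}\ \sum_\phi h^4\chi_\phi\Big(\frac{|z|}h\Big)\sum_{i=1}^n\cos\Big(\frac{y_i}h-\phi_i\Big),$$

cut off smoothly outside a large ball. The terms at scale $h$ have $C^3$ norm $O(h)$, so $F$ has the required regularity.

For $q\in\Gamma$, let

$$B(q,h)=\{\|y-q\|_\infty\le2h,\ |s|\le2,\ |z|\le\epsilon h\}.$$

Choose $\ell\in\frac{\pi h}2\mathbb Z^n$ with $\|\ell-q\|_\infty<0.8h$. Take $\phi\equiv\ell/h\pmod{2\pi}$ and $c=c_\phi h$. Within distance $O(h)$ of $\Gamma$ we have $\nabla f=o(h^3)$. For $\|y-\ell\|_\infty\le3h$, $|s|\le2$ and $|z|\le\epsilon h$, the flow of $D_cF$ is therefore

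$$\dot y_i=-h^3\,\frac{\sin c_\phi}{c_\phi}\,\sin\frac{y_i-\ell_i}h+o(h^3),\qquad\dot s=f(q)+s-s^3+o(1),\qquad\dot z=-z,$$

with errors uniform in $q$ as $h\to0$.

For small $h$, this region is invariant and each $y_i$ is drawn to within $0.1h$ of $\ell_i$. A long accurate phase thus carries $B(q,h)$ into the interior of $B(q,h/2)$. Afterward we may either halve $h$ or move $q$ along $\Gamma$ by at most $h$. In this way, let $q$ sweep $\Gamma$ back and forth infinitely often while $h\to0$. Long phases at the ends give $s>1$ when $f(q)=1$, and $s<-1$ when $f(q)=-1$.

During a downward sweep, $f(y)$ is nonincreasing up to $o(1)$, while $s$ passes first near $\frac12$ and later near $0$. If every limit point were critical, then $\partial_sF=f(y)+s-s^3$ would tend to zero. This would force $f(y)=-\frac38+o(1)$ at the first moment and $f(y)=o(1)$ at the second, a contradiction.

**Case 2.** Let $F=-\cos\theta$, $F_1=-\sqrt{\min(|\theta|,1)}$ and $\theta_0=0$. In round $j\ge1$, use $c=2^{-j}$ and suppose that $|\theta|\le c/8$. Since $|D_cF(\theta)|\le|\theta|$, an accurate phase of duration one ends with $|\theta|<c/2$. On that interval,

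$$D_cF_1(\theta)=-\frac{\theta}{c\big(\sqrt{c+\theta}+\sqrt{c-\theta}\big)},$$

which contracts toward zero at rate at least $1/(2c^{3/2})$. A phase with $N=1$ and $\tau=6c^{3/2}$ therefore ends with $|\theta|<c/16$, as the next round requires. Also $\sum\tau/c=6\sum_j2^{-j/2}<\infty$. Thus $\theta_t\to0$ with positive probability, although $J''(0)>0$.

**Case 3.** Let $F=\cos\theta$ and $\theta_0=0$. In round $j$, an accurate phase with $c=2^{-j}$ carries $[-3,3]$ into $(-1/j,1/j)$. Follow it by one extra iteration with $a=2^{-j}$, with $N$ large, and with $c$ defined by

$$\frac{a}{cN^{r/2}}=\frac{K}{\sqrt{\log j}}.$$

This iteration contributes $O(N^{(r-b)/2})$ to the last series in Assumption 4. Taking $N$ large keeps that series finite and gives $c\to0$. We also have $\sum a_t^2<\infty$, so the printed step-size condition holds.

The coefficients of $L_N$ in Appendix A.1 are $O(\delta_N)$, their squares sum to $(\frac12+o(1))\delta_N$, and $x_k\to x^*$ in $L^2$. By the martingale central limit theorem and Theorem 1, $N^{r/2}(\widehat J-J)$ is asymptotically centered normal, uniformly in $\theta$. Its limiting variance is positive and continuous in $\theta$.

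Choose $K$ so that, at $\theta=0$, the extra step has limiting variance $1/\log j$. Choose $N$ so large that the normal approximation to its distribution function has error at most $j^{-2}$. Given the past, the size of this step exceeds $1$ with probability $j^{-1/2+o(1)}$, and exceeds $2$ with probability at most $j^{-2+o(1)}$.

Start from a large $j$. By the union bound and the conditional Borel–Cantelli lemma, with positive probability all phases succeed, no extra step exceeds $2$, and infinitely many exceed $1$. The iterates are then bounded and have a limit point with $1\le|\theta|\le2$, which lies outside $\mathcal E=\pi\mathbb Z$. □
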